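\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coroll}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumptions}[thm]{Assumptions}
\newtheorem{challenges}[thm]{Challenges}
\newtheorem*{contributions}{Contributions}
\setlist[enumerate]{label=\textbf{(\roman*)},noitemsep}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Critical Discount Factor of Nonparametric Bellman Mappings:\\ Kernel Design Helps Only Below Dimension Three}
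\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value iteration (VI) with kernel ridge regression, centralized or distributed, is commonly analyzed under the assumption that its Bellman mapping (B-Map) is a contraction. This paper determines when the kernel can be chosen so that no such assumption is needed. Agents collect $n$ transitions along trajectories of an arbitrary environment, and try every action with probability at least $\eps$. For discount factors $\alpha<\sqrt\eps$, every kernel yields a contraction. For $\alpha>\sqrt\eps$, the answer depends on the dimension $d$ of the state space. If $d\ge3$, then \emph{every} continuous, strictly positive definite kernel fails, under a mild condition on how it treats actions. Specifically, for any ridge parameters $\log n\ll\sigma_n\ll n$, there is one environment in which, almost surely and for infinitely many $n$, the B-Map has no fixed point and every VI sequence is unbounded. If $d\le2$, then for \emph{every} $\alpha<1$ an explicit shift-invariant Sobolev kernel yields a contraction in every environment, with an error bound for its fixed point. Under uniform exploration of $A$ actions, the critical discount factor is therefore exactly $1/\sqrt A$ for the whole class of kernels from dimension three on, while in the plane it can be brought arbitrarily close to one. Below the threshold, distributed VI with covariance sharing needs neither a contraction nor a boundedness assumption.
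\end{abstract}

\section{Introduction}

Fitted value iteration (VI) estimates the optimal Q-function of a reinforcement-learning (RL) problem by repeated regression on a batch of transitions~\cite{ernst}. When the regression is ridge regression in a reproducing kernel Hilbert space (RKHS), one step of the method is a nonparametric Bellman mapping (B-Map) in the sense of~\cite{avs}. Akiyama and Slavakis~\cite{as} showed that agents on a connected graph can emulate this B-Map by exchanging Q-functions and covariance matrices of random Fourier features (RFFs)~\cite{rff}.

The appeal of the design is that a universal kernel should free the user from modeling the environment. Its guarantee, however, presumes that the centralized B-Map is a contraction and that the iterates are bounded~\cite[Assumptions~4]{as}. Both conditions depend on the environment, whereas the user controls only the kernel, the ridge parameter, and the way actions are explored. This paper asks whether these choices can secure convergence in \emph{every} environment.

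Least-squares approximation is known to be capable of causing divergence~\cite{baird,tvr} and of destroying fixed points~\cite{dfvr}; recent examples and stability analyses appear in~\cite{mm,ll}. Such counterexamples select a few features together with the environment, or concern a particular Gaussian-process model~\cite{grande}. They leave open that some better kernel is always safe. Averagers are safe~\cite{gordon,os}, but kernel ridge regression is generally not an averager. Heavy regularization restores stability~\cite{zyw}, at the price of a bias that can make the solution useless~\cite{mk}.

The closest positive results are those of Melo, Meyn and Ribeiro~\cite{mmr} and Chen \emph{et al.}~\cite{chen} for linear Q-learning. Their condition compares $\alpha^2\,\E\max_aQ(s,a)^2$ with $\E\,Q(s,a)^2$ under the stationary distribution of the data. It holds for all features if each action has probability at least $\eps$ and $\alpha<\sqrt\eps$. With eleven equally likely actions, this allows only $\alpha<0.302$. Whether a well-designed kernel can pass this threshold appears not to have been determined.

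\begin{contributions}\mbox{}
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item \textbf{(A barrier common to all kernels)} In dimension $d\ge3$, no kernel satisfying Assumptions~\ref{ass:kernel} passes $\sqrt\eps$. The kernel is given first, and may be arbitrarily rough and nonstationary. The data are actual trajectories. The fixed point itself disappears, so replacing VI by another solver does not help.
\item \textbf{(No barrier in the plane)} For $d\le2$, every $\alpha<1$ is attained by a continuous, universal, shift-invariant kernel. The contraction holds in an empirical $L^p$ norm, with $p$ of order $\log(1/\eps)/\log(1/\alpha)$.
\item \textbf{(Performance analysis)} The positive results hold for finite samples, without mixing, stationarity, state coverage, or Bellman completeness. They remove the contraction and boundedness assumptions from the analysis of the distributed algorithm of~\cite{as}.
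\end{enumerate}
\end{contributions}

Sections~\ref{sec:setting} and~\ref{sec:bmap} describe the setting and the B-Map. Section~\ref{sec:main} presents the constructions and the theorems, Section~\ref{sec:examples} applies them to Gaussian kernels and RFFs, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

\section{Distributed Reinforcement Learning from Trajectories}\label{sec:setting}

\subsection{Preliminaries and notation}

The state space is $\cS=\Real^d$, the action space is $\cA=\{1,\ldots,A\}$ with $A\ge2$, and $z=(s,a)$ denotes a state-action pair. An \emph{environment} consists of a Borel transition kernel $P(\cdot\mid z)$, a Borel one-step loss $g$ with $|g|\le1$, and initial states. For $\alpha\in(0,1)$, the classical B-Map
\[
(T_\diamond Q)(z):=g(z)+\alpha\int\min_aQ(s',a)\,P(ds'\mid z)
\]
has a unique bounded fixed point $Q_\diamond$.

A \emph{kernel} is a Borel reproducing kernel $\kappa$ on $\cS\times\cA$ with $\kappa(z,z)\le1$ and separable RKHS $\cH$. Its inner product, norm and feature mapping are $\langle\cdot,\cdot\rangle$, $\norm\cdot$ and $\varphi(z):=\kappa(z,\cdot)$. Thus $|f(z)|\le\norm f$. Throughout, $N$ is the number of agents and $n$ is the total number of transitions.

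\subsection{General assumptions}

The transitions of the agents are enumerated in turn. States $s_1,\ldots,s_N$ are the initial ones, and the successor of $s_i$ is $s_i':=s_{i+N}$. Let $z_i:=(s_i,a_i)$, and let $\mathcal F_i$ be the $\sigma$-algebra generated by $s_1,\ldots,s_{i+N-1}$ and $a_1,\ldots,a_{i-1}$.

\begin{assumptions}\label{ass:data}\mbox{}
\begin{enumerate}
\item \textbf{(Trajectories)} Given $\mathcal F_i$ and $a_i$, state $s_i'$ has law $P(\cdot\mid z_i)$.
\item \textbf{(Exploration)} For a fixed $\eps\in(0,1/A]$, $\mathbb P(a_i=a\mid\mathcal F_i)\ge\eps$ for all $i$ and $a$.
\end{enumerate}
\end{assumptions}

These assumptions are in force everywhere. Policies may differ among agents and may depend on the past. Uniform exploration is the case $\eps=1/A$. The class in which a good kernel is sought is the following.

\begin{assumptions}\label{ass:kernel}\mbox{}
\begin{enumerate}
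\item \textbf{(Regularity)} $\kappa$ is continuous and strictly positive definite.
\item \textbf{(One separable action)} If $f\in\cH$, then $(s,a)\mapsto f(s,a)\ind\{a=1\}$ belongs to $\cH$.
\end{enumerate}
\end{assumptions}

Strict positive definiteness means that $\cH$ interpolates arbitrary values on finite sets; every universal kernel has this property. The second condition holds if each action has its own regression. It also holds for every product $\kappa_1(s,s')\kappa_2(a,a')$ with $\kappa_2$ strictly positive definite, such as the Gaussian kernel on $(s,a)$.

\section{The Centralized Bellman Mapping}\label{sec:bmap}

For $y,y'\in\Real^n$, let $\langle y,y'\rangle_n:=\frac1n\sum_iy_iy_i'$ and $|y|_p:=(\frac1n\sum_i|y_i|^p)^{1/p}$. In these expressions a function $f$ stands for $(f(z_i))_{i\le n}$. For a ridge parameter $\sigma>0$, put
\[
\lambda:=\sigma/n,\qquad \mathbf C:=\frac1n\sum_{i=1}^n\varphi(z_i)\varphi(z_i)^\intercal,\qquad
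Ry:=(\mathbf C+\lambda\Id)^{-1}\frac1n\sum_{i=1}^ny_i\varphi(z_i).
\]
The centralized B-Map of~\cite{as} is
\begin{equation}\label{eq:T}
T_\odot(Q):=R\,c(Q),\qquad c_i(Q):=g(z_i)+\alpha\min_aQ(s_i',a).
\end{equation}
A \emph{VI sequence} is a sequence $Q_{t+1}=T_\odot(Q_t)$ with any $Q_0\in\cH$.

Let $\langle f,u\rangle_\lambda:=\langle f,u\rangle_n+\lambda\langle f,u\rangle$, with norm $\norm\cdot_\lambda$. The normal equations of ridge regression give
\begin{equation}\label{eq:normal}
\langle Ry,u\rangle_\lambda=\langle y,u\rangle_n\quad\forall u\in\cH,\qquad\text{and hence}\qquad\norm{Ry}_\lambda\le|y|_2 .
\end{equation}

\begin{definition}
A \emph{ridge sequence} is a deterministic positive sequence $(\sigma_n)$ with $\sigma_n/\log n\to\infty$ and $\sigma_n/n\to0$. A kernel is \emph{reliable} at $(\alpha,\eps)$ if some ridge sequence has the following property. For every $N$, every environment, and all data obeying Assumptions~\ref{ass:data}, almost surely for all large $n$, $T_\odot$ has a unique fixed point $Q_\odot$ and every VI sequence converges to it.
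\end{definition}

The condition $\sigma_n/n\to0$ excludes stabilization by a bias that never vanishes.

\section{The Critical Discount Factor}\label{sec:main}

\subsection{Challenges above $\sqrt\eps$}

In an empirical $L^p$ norm, the minimum over actions in~\eqref{eq:T} costs a factor of about $\eps^{-1/p}$. Regression costs nothing if $p=2$, which explains the threshold $\sqrt\eps$. Deciding what happens beyond it raises two issues.

\begin{challenges}\mbox{}
\begin{enumerate}
\item \textbf{(Leave the Hilbert norm)} A positive result calls for a ridge regression that is nonexpansive in $L^p$ for large $p$, wherever the environment places the data.
\item \textbf{(Defeat an arbitrary kernel)} The classical counterexamples rely on linear extrapolation from nearby points. A rough kernel need not extrapolate in this way. Moreover, a trajectory supplies data at the very states to which values are extrapolated.
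\end{enumerate}
\end{challenges}

\subsection{Kernels for the plane}

For an even integer $p\ge2$, consider the property
\begin{equation}\label{eq:Pp}
|Ry|_p\le|y|_p\qquad\text{for all } n,\ z_1,\ldots,z_n,\ \lambda>0\ \text{and}\ y\in\Real^n.
\end{equation}
By~\eqref{eq:normal}, every kernel has this property for $p=2$. For $d\le2$ and $\nu>0$, define
\begin{equation}\label{eq:knu}
\kappa_\nu\bigl((s,a),(s',a')\bigr):=\ind\{a=a'\}\,c_{d,\nu}\int_{\Real^d}\frac{\cos(\omega^\intercal(s-s'))}{1+|\omega|^{2+2\nu}}\,d\omega,
\end{equation}
where $c_{d,\nu}$ makes $\kappa_\nu(z,z)=1$. Its RKHS consists of $A$ copies of the Sobolev space $H^{1+\nu}(\Real^d)$. Hence $\kappa_\nu$ satisfies Assumptions~\ref{ass:kernel} and is universal on compact sets.

Property~\eqref{eq:Pp} will follow from $\int u^{p-1}(-\Delta)^{1+\nu}u\ge0$. For powers of the Laplacian up to one, such inequalities are classical; see~\cite{cm}. A bounded kernel on the plane requires a power above one, where the maximum principle fails~\cite{ajs}. The appendix verifies directly that the inequality persists for small $\nu$. The estimate is related to the boundedness of truncation on $H^r$ for $r<3/2$~\cite{bm}.

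\subsection{Hub environments}\label{sec:hub}

Let $\alpha>\sqrt\eps$, and define
\begin{equation}\label{eq:kL}
k:=\min\{j\ge1:(\alpha/\sqrt\eps)^{j+1}\ge8\},\qquad L:=\eps^{-(k+1)/2}.
\end{equation}
Then $L\ge2$ and $\alpha^{k+1}L\ge8$. Actions are drawn independently. Action $1$ has probability $\eps$, and each other action has probability $(1-\eps)/(A-1)\ge\eps$.

A \emph{loop} consists of states $\ell_1,\ldots,\ell_k$, finite sets $B_0,B_1,B_L\subset\cS$ carrying fully supported distributions $\mu_0,\mu_1,\mu_L$, and an entry probability $q>0$. A \emph{hub environment} has a hub state $o$ and finitely or countably many loops, with all these states distinct. Its rules are as follows.
\begin{enumerate}
\item All agents start at $o$. From $o$, under any action and for each loop, the next state is drawn from $\mu_0$ with probability $q$ and from $\mu_1$ with probability $q$. With the remaining probability it is $o$.
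\item Action $1$ leads from $B_1$ to $\ell_1$ at loss $-1$, from $\ell_j$ to $\ell_{j+1}$ for $j<k$, and from $\ell_k$ to a state drawn from $\mu_L$.
\item Every other state-action pair leads to $o$. All other losses are zero.
\end{enumerate}

The chain $\ell_1,\ldots,\ell_k$ is the familiar reset chain of~\cite{ks}. It makes $B_L$ rarer than $B_1$ by the factor $L^2$. Suppose that regression treats $B_0,B_1,B_L$ as the collinear points $0,1,L$, in the spirit of~\cite{tvr}. The data on $B_L$ are then too rare to prevent an extrapolation by a factor of order $L$. Carrying the extrapolated value back to $B_1$ costs only $\alpha^{k+1}$, so the loop amplifies values.

It remains to find three such sets for an arbitrary kernel, and this is where the dimension enters. In $\Real^3$, averaging over planes gains one full derivative in $L^2$, a standard property of the Radon transform~\cite{natterer}. The averages of \emph{any} bounded feature mapping over a typical family of parallel planes therefore form an almost everywhere differentiable curve in $\cH$. Nearby points of this curve are almost collinear. In the plane, the gain is only half a derivative.

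\subsection{Performance analysis}

The main theorem is stated first, followed by the three sharper statements that imply it.

\begin{thm}\label{thm:main}
Let $\alpha\in(0,1)$ and $\eps\in(0,1/A]$.
\begin{enumerate}
\item If $\alpha<\sqrt\eps$, then every kernel is reliable, in every dimension and with every ridge sequence.
\item If $\alpha>\sqrt\eps$, then a reliable kernel satisfying Assumptions~\ref{ass:kernel} exists if and only if $d\le2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:negative}
Let $d\ge3$ and $\alpha>\sqrt\eps$. Fix $N$, a kernel satisfying Assumptions~\ref{ass:kernel}, and a ridge sequence. Draw actions as in Section~\ref{sec:hub}. Say that $T_\odot$ \emph{fails} if every VI sequence is unbounded; in particular, $T_\odot$ then has no fixed point.
\begin{enumerate}
\item There are environments $\mathfrak E_n$, each with finitely many reachable states, such that the B-Map built from $n$ transitions of $\mathfrak E_n$ fails with probability tending to one.
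\item There is a single environment in which, almost surely, $T_\odot$ fails for infinitely many $n$.
\end{enumerate}
\end{thm}

In the next theorem, $\norm\cdot_\infty$ is the supremum over $\cS_0\times\cA$, where $\cS_0$ is any Borel set that contains the initial states and cannot be left.

\begin{thm}\label{thm:positive}
Let $p$ be even with $\alpha^p<\eps$, and let $\kappa$ satisfy~\eqref{eq:Pp}. Fix $\eta\in(0,1)$ such that
\[
\beta:=\alpha\Bigl(\frac{1+\eta}{(1-\eta)\eps}\Bigr)^{1/p}<1 .
\]
Let $\delta\in(0,1)$ and $\lambda\le1$ satisfy $\eta n\lambda^{p/2}\ge N+\frac4\eta\log\frac{n+1}\delta$.
\begin{enumerate}
\item With probability at least $1-\delta$, $T_\odot$ is a $\beta$-contraction for the equivalent norm $\norm f_*:=\max\{|f|_p,\sqrt\lambda\norm f\}$.
\item For each fixed $f\in\cH$, with probability at least $1-2\delta$,
\[
\norm{Q_\odot-f}_*\le\frac1{1-\beta}\Bigl[2\norm{f-Q_\diamond}_\infty+\lambda^{1/p}\Bigl(1+\frac3\lambda\sqrt{\frac{\log(2/\delta)}n}\Bigr)\norm f\Bigr].
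\]
\item If $\lambda_n\to0$ and $n\lambda_n^{p/2}/\log n\to\infty$, then almost surely $T_\odot$ is a contraction for all large $n$, and
\[
\limsup_{n\to\infty}|Q_\odot-Q_\diamond|_p\le\frac3{1-\beta}\inf_{f\in\cH}\norm{f-Q_\diamond}_\infty .
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:plane}
If $d\le2$, $p$ is even, and $0<\nu\le1/(800p)$, then $\kappa_\nu$ satisfies~\eqref{eq:Pp}.
\end{thm}

\begin{IEEEproof}[Proofs of Theorems~\ref{thm:main}--\ref{thm:plane}]
See the appendix.
\end{IEEEproof}

The case $p=2$ of Theorem~\ref{thm:positive} is a finite-sample, dimension-free form of the argument of~\cite{mmr,chen}. For a universal kernel, the limit in part~(iii) is zero whenever $\cS_0$ is compact and $Q_\diamond$ is continuous on $\cS_0\times\cA$.

Three comments clarify the scope of Theorem~\ref{thm:negative}. First, realizability does not help. Multiplying $g$ by a positive constant only rescales the VI sequences. In part~(i), $Q_\diamond$ may therefore be taken to agree, on all reachable pairs, with an element of $\cH$ of arbitrarily small norm. Second, part~(i) also holds for a prescribed bandwidth that varies with $n$, because $\mathfrak E_n$ can be rescaled with it.

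Third, continuity cannot be dropped. For a Borel injection $\iota\colon\Real^d\to\Real$, the kernel $\ind\{a=a'\}e^{-|\iota(s)-\iota(s')|}$ meets all the other conditions. Truncation does not increase the norm of $H^1(\Real)$, so $\sup_z|Ry(z)|\le\max_i|y_i|$. VI then converges for all data and all $\alpha<1$, as in~\cite{gordon}.

The positive results carry over to a network. Algorithm~2 of~\cite{as} runs $M$ consensus steps per VI step on a connected graph, with a linear consensus rate $\varrho<1$.

\begin{coroll}\label{cor:network}
Let $\cH$ be finite dimensional, and let $T_\odot$ be a contraction for some norm. Run~\cite[Algorithm~2]{as} with the consensus parameters of~\cite[Theorem~5]{as}, and suppose that the matrices it inverts are nonsingular. There are constants $C_0,M_0$ such that, for $M\ge M_0$, the iterates $Q^{(j)}[t]$ of every agent $j$ satisfy
\[
\limsup_{t\to\infty}\norm{Q^{(j)}[t]-Q_\odot}\le C_0M\varrho^M .
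\]
On the event of Lemma~\ref{lem:explore} and under the conditions of Theorem~\ref{thm:positive}, the contraction hypothesis holds for any finite feature mapping if $p=2$. It also holds for sufficiently many RFFs of the kernel of Theorem~\ref{thm:plane}.
\end{coroll}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Gaussian Kernels and Random Features}\label{sec:examples}

For differentiable features, the sets $B_j$ can be single states. The restrictions on the dimension and on small ridge parameters then disappear.

\begin{prop}\label{prop:smooth}
Let $d\ge1$ and $\alpha>\sqrt\eps$. Suppose there are states $o,\ell_1,\ldots,\ell_k,s_*$ and a direction $\theta$ for which the derivatives $\partial_\theta\varphi(s_*,a)$ exist, and the $A(k+3)$ vectors
\[
\varphi(s,a),\quad\partial_\theta\varphi(s_*,a),\qquad s\in\{o,\ell_1,\ldots,\ell_k,s_*\},\ a\in\cA,
\]
are linearly independent. Then Theorem~\ref{thm:negative}(i) holds with $k+4$ reachable states, for every positive sequence $\sigma_n=o(n)$.
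\end{prop}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

In~\cite{as}, a Gaussian kernel is applied to an embedding $\mathbf z(s,a)$ that is affine and injective in $s$. Choose the states so that the $A(k+2)$ embedded points are distinct. The functions
\[
(\omega,u)\mapsto\cos(\omega^\intercal\mathbf z(s,a)+u),\qquad(\omega,u)\mapsto\partial_\theta\cos(\omega^\intercal\mathbf z(s_*,a)+u)
\]
are then analytic and linearly independent. So the hypothesis holds for the Gaussian kernel, and almost surely for any $D\ge A(k+3)$ RFFs. The normalization of the features is absorbed into $\sigma_n$.

The tests of~\cite{as} use $\alpha=0.9$, randomly drawn actions, a constant ridge parameter, and $D\ge150$. With uniform draws, \eqref{eq:kL} gives the following values.
\begin{center}
\begin{tabular}{|l|r|r|r|r|r|}\hline
Action set & $A$ & $1/\sqrt A$ & $k$ & States & RFFs needed\\\hline
Pendulum & 11 & 0.302 & 1 & 5 & 44\\
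Cartpole & 2 & 0.707 & 8 & 12 & 22\\\hline
\end{tabular}
\end{center}
Nothing is claimed here about the two physical systems. The table shows that the same features, exploration and discount factor fail in other, very small environments. The convergence observed in~\cite{as} is therefore not guaranteed by those design choices alone.

\section{Conclusions}\label{sec:conclusions}

The contraction assumption for nonparametric B-Maps was replaced by a criterion involving only the discount factor, the exploration probability, and the dimension. Below $\sqrt\eps$, every kernel works in every environment. Above it, a kernel satisfying Assumptions~\ref{ass:kernel} can do so exactly when $d\le2$. From dimension three on, a guarantee for long horizons must restrict the environment or leave this class of methods.

The boundary case $\alpha=\sqrt\eps$ was not treated, nor were kernels and ridge parameters selected from the data. The planar construction establishes existence; its constant and its sample requirement were not optimized.

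\appendix

\subsection{Proof of Theorem~\ref{thm:positive}}

Define the seminorm $[f]_p:=(\frac1n\sum_i\max_a|f(s_i',a)|^p)^{1/p}$. By~\eqref{eq:T},
\begin{equation}\label{eq:c}
|c(Q)-c(Q')|_p\le\alpha[Q-Q']_p .
\end{equation}
The first lemma controls the actions that were not taken. Its proof uses the method of Ahlswede and Winter~\cite{aw}, with the dimension replaced by a trace as in~\cite{minsker}.

\begin{lemma}\label{lem:explore}
Let $p$ be even, $\eta,\delta\in(0,1)$, and $b:=N+\frac4\eta\log\frac{n+1}\delta$. With probability at least $1-\delta$,
\[
[f]_p^p\le\frac{|f|_p^p+b\norm f^p/n}{(1-\eta)\eps}\qquad\forall f\in\cH .
\]
\end{lemma}

\begin{IEEEproof}
Let $\psi:=\varphi^{\otimes p/2}$, $X_i:=\psi(z_i)\psi(z_i)^\intercal$, and $\bar X_i:=\E[X_i\mid\mathcal F_i]$. Both operators are positive, of finite rank, and of trace at most one. Put $\tau:=\eta/4$, $W_i:=\tau((1-\eta)\bar X_i-X_i)$, and $Y_i:=\sum_{j\le i}W_j$. Since $e^{W_i}\preceq\Id+W_i+W_i^2$ and $W_i^2\preceq2\tau^2(\bar X_i+X_i)$,
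\[
\E[e^{W_i}\mid\mathcal F_i]\preceq\Id-\tau\eta\bar X_i+4\tau^2\bar X_i=\Id .
\]
Given $\mathcal F_i$, operator $Y_{i-1}$ and all possible values of $W_i$ are supported on one finite-dimensional subspace. The Golden--Thompson inequality $\trace e^{Y+W}\le\trace(e^Ye^W)$ on that subspace shows that $\trace(e^{Y_i}-\Id)$ is a supermartingale starting at zero.

Let $y_+$ be the positive part of the largest eigenvalue of $Y_n$. The trace norm of $Y_n$ is at most $n$, so $\trace(e^{Y_n}-\Id)\ge e^{y_+}-1-n$. Hence $\E e^{y_+}\le n+1$, and $y_+\le\log\frac{n+1}\delta$ with probability at least $1-\delta$. Evaluating the quadratic form of $Y_n$ at $f^{\otimes p/2}$ gives
\[
(1-\eta)\eps\sum_{i\le n}\max_af(s_i,a)^p\le\sum_{i\le n}f(z_i)^p+\frac4\eta\log\frac{n+1}\delta\,\norm f^p .
\]
Replacing $s_i$ by $s_i'=s_{i+N}$ adds at most $N\norm f^p$ to the left-hand side.
\end{IEEEproof}

On this event, $b/n\le\eta\lambda^{p/2}$ gives $\alpha[f]_p\le\beta\norm f_*$. By~\eqref{eq:normal} and~\eqref{eq:Pp}, $\norm{Ry}_*\le|y|_p$. Together with~\eqref{eq:c}, these two bounds prove~(i).

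For~(ii), put $\xi_i:=c_i(f)-(T_\diamond f)(z_i)$ and $\zeta:=\frac1n\sum_i\xi_i\varphi(z_i)$. Then
\[
T_\odot(f)-f=R(T_\diamond f-f)+(\mathbf C+\lambda\Id)^{-1}(\zeta-\lambda f).
\]
The first term has $\norm\cdot_*$-norm at most $2\norm{f-Q_\diamond}_\infty$.

If $u=(\mathbf C+\lambda\Id)^{-1}v$, then $\norm u\le\norm v/\lambda$ and $|u|_2\le\norm v/\sqrt\lambda$. Since $|u|_p\le|u|_2^{2/p}\norm u^{1-2/p}$, it follows that $\norm u_*\le\lambda^{1/p-1}\norm v$.

The $\xi_i\varphi(z_i)$ are martingale differences of norm at most $2\norm f$. By~\cite[Theorem~3.5]{pinelis}, a sum of $n$ Hilbert-space martingale differences of norm at most $h$ exceeds $r$ in norm with probability at most $2e^{-r^2/(2nh^2)}$. Thus $\norm\zeta\le3\norm f\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. Now $\norm{Q_\odot-f}_*\le\norm{T_\odot(f)-f}_*/(1-\beta)$ proves~(ii).

For~(iii), take $\delta=n^{-2}$ and apply the Borel--Cantelli lemma to each member of a minimizing sequence of functions $f$. The coefficient of $\norm f$ in~(ii) tends to zero because $2-2/p\le p/2$. \hfill$\blacksquare$

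\subsection{Proof of Theorem~\ref{thm:plane}}

Let $J(x,y):=(x-y)^4/(x^2+y^2)$, with $J(0,0):=0$. Write $\tilde x:=|x|^{p/2}\sgn x$ and $c_p:=4(p-1)/p^2\ge2/p$.

\begin{lemma}
For all real $x,y,z$,
\begin{align}
(x-y)(x^{p-1}-y^{p-1})&\le c_p(\tilde x-\tilde y)^2+2J(\tilde x,\tilde y),\label{eq:two}\\
2J(x,y)+2J(y,z)&\le0.9\,J(x,z)+54(x-2y+z)^2.\label{eq:three}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $xy\le0$, the left-hand side of~\eqref{eq:two} is at most $2(\tilde x^2+\tilde y^2)\le2J(\tilde x,\tilde y)$. Otherwise, by homogeneity and symmetry, take $\tilde x=e^r$ and $\tilde y=e^{-r}$ with $r\ge0$. With $\gamma:=1-2/p$, the left-hand side equals $4(\sinh^2r-\sinh^2\gamma r)$, and $c_p=1-\gamma^2$. Its excess over $c_p(\tilde x-\tilde y)^2$ is
\[
4(\gamma^2\sinh^2r-\sinh^2\gamma r)\le4(\sinh^2r-r^2)\le\frac{4\sinh^4r}{\cosh^2r}\le\frac{8\sinh^4r}{\cosh2r}=J(\tilde x,\tilde y),
\]
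where $\sinh\gamma r\ge\gamma r$ and $r\ge\tanh r$ were used.

For~\eqref{eq:three}, first let $y=(x+z)/2$. The claim in this case is that the left-hand side is at most $0.8\,J(x,z)$. This is trivial if $x=z$. Otherwise scale to $x=y-1$ and $z=y+1$. The claim becomes
\[
\frac{8y^2+4}{4y^4+1}\le\frac{6.4}{y^2+1},\qquad\text{that is,}\qquad22y^4-15y^2+3\ge0,
\]
which holds because $15^2<4\cdot22\cdot3$.

In polar coordinates, $\sqrt J=r(1-\sin2\vartheta)$. Its squared gradient is $(1-\sin2\vartheta)^2+4\cos^22\vartheta\le6$. A general $y$ lies at distance $|x-2y+z|/2$ from the midpoint, so
\[
\sqrt{2J(x,y)+2J(y,z)}\le\sqrt{0.8\,J(x,z)}+\sqrt6\,|x-2y+z| .
\]
Squaring and using $(a+b)^2\le\frac98a^2+9b^2$ gives~\eqref{eq:three}.
\end{IEEEproof}

\begin{lemma}\label{lem:accretive}
Let $0<\nu\le1/(800p)$, let $u\in C_c^\infty(\Real^d)$ be real, and let $v:=u^{p-1}$. Then $\int|\omega|^{2+2\nu}\hat u\,\overline{\hat v}\,d\omega\ge0$.
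\end{lemma}

\begin{IEEEproof}
Up to a positive constant, $|\omega|^{2+2\nu}$ is the average of $|\theta^\intercal\omega|^{2+2\nu}$ over unit vectors $\theta$. By Plancherel's theorem on the lines parallel to $\theta$, it suffices to treat $d=1$.

Let $\Delta_hu:=u(\cdot+h)-u$. By scaling, $\int_0^\infty(\omega^2-4h^{-2}\sin^2(h\omega/2))\,h^{-1-2\nu}dh$ is a positive constant times $|\omega|^{2+2\nu}$. The integral in the lemma is therefore a positive multiple of
\[
I:=\int_0^\infty\Bigl[\int u'v'-h^{-2}\int\Delta_hu\,\Delta_hv\Bigr]\frac{dh}{h^{1+2\nu}} .
\]
Put $w:=\tilde u$, which has compact support and a Lipschitz derivative, and define
\[
\Lambda(h):=\int(w')^2-h^{-2}\int(\Delta_hw)^2,\qquad G(h):=h^{-2}\int J(w(x),w(x+h))\,dx .
\]
Both functions are nonnegative and bounded, and $\Lambda(h)=O(h^2)$. Let $\bar\Lambda<\infty$ and $\bar G$ be their integrals against $h^{-1-2\nu}dh$. Since $u'v'=c_p(w')^2$, inequality~\eqref{eq:two} gives $I\ge c_p\bar\Lambda-2\bar G$.

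Apply~\eqref{eq:three} to $w(x),w(x+h),w(x+2h)$, integrate in $x$, and divide by $4h^2$. Since $\int(\Delta_h\Delta_hw)^2=4h^2(\Lambda(2h)-\Lambda(h))$, this yields
\[
G(h)\le0.9\,G(2h)+54\,(\Lambda(2h)-\Lambda(h)),
\]
and the last difference is nonnegative. Integrate against $h^{-1-2\nu}dh$ over $h\ge h_0>0$, where all integrals are finite, and rearrange. Letting $h_0\to0$ gives
\[
(1-0.9\cdot4^\nu)\,\bar G\le54\,(4^\nu-1)\,\bar\Lambda .
\]
For $\nu\le1/1600$, one has $4^\nu-1\le1.39\nu$ and $1-0.9\cdot4^\nu\ge0.099$. Hence $\bar G\le800\nu\bar\Lambda$, and $I\ge(2/p-1600\nu)\bar\Lambda\ge0$.
\end{IEEEproof}

The inner product of the RKHS of~\eqref{eq:knu} is a positive multiple of $\sum_a\int(1+|\omega|^{2+2\nu})\hat f(\omega,a)\overline{\hat u(\omega,a)}\,d\omega$. Since $1+\nu>d/2$, multiplication is continuous on $H^{1+\nu}(\Real^d)$, and $C_c^\infty$ is dense in this space. So Lemma~\ref{lem:accretive} gives $\langle u,u^{p-1}\rangle\ge0$ for all $u\in\cH$. For $u=Ry$, testing~\eqref{eq:normal} with $u^{p-1}$ yields
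\[
|u|_p^p\le\langle y,u^{p-1}\rangle_n\le|y|_p\,|u|_p^{p-1},
\]
which is~\eqref{eq:Pp}. \hfill$\blacksquare$

\subsection{Three almost collinear sets}

The first lemma is a form of N\"obeling's projection theorem. Three facts on the topological dimension of separable metric spaces are used~\cite{hw}. A countable union of closed zero-dimensional subsets is zero-dimensional. A union of three zero-dimensional subsets has dimension at most two. A $d$-dimensional cube has dimension $d$.

\begin{lemma}\label{lem:dimension}
Let $K\subset\Real^d$ be a closed cube with $d\ge3$. If a vector space of continuous functions separates the points of $K$, then three of its elements map $K$ onto a subset of $\Real^3$ that contains a ball.
\end{lemma}

\begin{IEEEproof}
Since $C(K)$ is separable, some sequence $(f_i)$ in the space separates points. Suppose that each compact set $(f_i,f_j,f_l)(K)$, $i<j<l$, has empty interior. By Baire's theorem in $\Real^{\mathbb N}$, there is a sequence $(b_i)$ such that no $(b_i,b_j,b_l)$ lies in a rational translate of the corresponding set.

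The mapping $s\mapsto(f_i(s)-b_i)_i$ then embeds $K$ into the set of sequences with at most two rational entries. For each $m\le2$, the sequences with exactly $m$ rational entries form a zero-dimensional set. Indeed, fixing the positions and values of those entries gives countably many relatively closed pieces, each homeomorphic to a power of the irrationals. Hence $\dim K\le2$, a contradiction.
\end{IEEEproof}

From now on, $j$ ranges over $\{0,1,L\}$, and $(e_0,e_1,e_L):=(L-1,-L,1)$. Note that $\sum_je_j=\sum_jje_j=0$.

\begin{lemma}\label{lem:sets}
Let $d\ge3$, let Assumptions~\ref{ass:kernel} hold, let $X\subset\cS$ be finite, and let $\eta\in(0,1)$. For every sufficiently small $\lambda>0$, there are disjoint finite sets $B_j\subset\cS\setminus X$ with fully supported distributions $\mu_j$ such that the following hold.
\begin{enumerate}
\item The means $m_j:=\int\varphi(s,1)\,\mu_j(ds)$ satisfy $\norm{\sum_je_jm_j}\le\eta\sqrt\lambda$.
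\item Let $\bar y$ be a function on $(X\cup B_0\cup B_1\cup B_L)\times\cA$ with $|\bar y|\le1$, which equals $b_a+bj\ind\{a=1\}$ on $B_j\times\{a\}$ for some numbers $b_a,b$. Then some $f\in\cH$ satisfies $|f-\bar y|\le\eta$ on this domain and $\sqrt\lambda\norm f\le\eta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Coordinates.} Fix $s_*\notin X$. For each $z\in(X\cup\{s_*\})\times\cA$, choose $u_z\in\cH$ equal to one at $z$ and zero on the rest of this finite set. Let $\cH_0$ consist of the elements of $\cH$ that vanish on $X\times\cA$ and at all actions other than $1$. They are regarded as functions of $s$. By Assumptions~\ref{ass:kernel}(ii), $u_*:=u_{(s_*,1)}$ may be taken in $\cH_0$.

Choose a closed cube $K$ centered at $s_*$ and disjoint from $X$, so small that
\begin{equation}\label{eq:cube}
\sum_z|u_z(s,a)-u_z(s_*,a)|\le\eta/3\qquad\forall(s,a)\in K\times\cA .
\end{equation}
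In particular, $|u_*-1|\le\eta/3$ on $K$. The functions $f/u_*$, $f\in\cH_0$, are continuous on $K$ and separate its points. By Lemma~\ref{lem:dimension}, there is $\mathbf f=(f_1,f_2,f_3)\in\cH_0^3$ such that $F:=\mathbf f/u_*$ maps $K$ onto a set containing an open ball $U\subset\Real^3$. Let $\varsigma\colon U\to K$ be a Borel mapping with $F(\varsigma(x))=x$, for instance the lexicographically smallest preimage.

\emph{Averages over planes.} Put $\psi(x):=\varphi(\varsigma(x),1)$ on $U$ and $\psi:=0$ elsewhere. For a unit vector $\theta\in\Real^3$, let $M_\theta(\tau)\in\cH$ be the integral of $\psi$ over the plane $\theta^\intercal x=\tau$. By Fubini's theorem, $\hat M_\theta(r)=\hat\psi(r\theta)$. Polar coordinates and Plancherel's theorem give
\[
\int_{\mathbb S^2}\int_\Real r^2\norm{\hat M_\theta(r)}^2\,dr\,d\theta=2\int_{\Real^3}\norm{\hat\psi}^2<\infty .
\]
Fix $\theta$ for which the inner integral is finite. Then $M_\theta\in H^1(\Real;\cH)$. Outside a null set, it therefore agrees with a function that is differentiable almost everywhere.

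Let $m(\tau)$ be $M_\theta(\tau)$ divided by the area of the disc $U\cap\{\theta^\intercal x=\tau\}$. That area is smooth and positive on the open interval $\theta^\intercal U$. So there are $\tau\in\theta^\intercal U$ and $m'\in\cH$ such that $m(\tau+h)=m(\tau)+hm'+o(h)$ as $h\to0$ outside a null set. Consequently, outside a null set,
\[
\Bigl\lVert\sum_je_j\,m(\tau+jh)\Bigr\rVert=o(h).
\]

\emph{Choice of the sets.} Put $f_0:=\theta^\intercal\mathbf f-\tau u_*\in\cH_0$ and $\rho:=1+4\norm{f_0}/\eta$. Nothing so far depends on $\lambda$. Choose $h\in[\rho\sqrt\lambda,2\rho\sqrt\lambda]$ outside the null set. For small $\lambda$, the last display is at most $\eta\sqrt\lambda/2$.

The vector $m(\tau+jh)$ lies in the closed convex hull of $\{\varphi(s,1):s\in K,\ \theta^\intercal F(s)=\tau+jh\}$. Approximating it within $\eta\sqrt\lambda/(4L)$ by a finite convex combination defines $B_j$ and $\mu_j$. These sets are disjoint, and~(i) holds.

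\emph{Approximation.} On $B_j$, $f_0=jhu_*$. In~(ii), $|b_a|\le1$ and $|b|L\le2$. Take
\[
f:=\sum_{z\in X\times\cA}\bar y(z)u_z+\sum_ab_au_{(s_*,a)}+\frac bhf_0 .
\]
It equals $\bar y$ on $X\times\cA$. By~\eqref{eq:cube}, its error on $B_j\times\cA$ is at most $\eta/3+2\eta/3$. Finally, $\sqrt\lambda\norm f\le\sqrt\lambda\sum_z\norm{u_z}+2\norm{f_0}/\rho\le\eta$ for small $\lambda$.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:negative} and~\ref{thm:main}}

\begin{lemma}\label{lem:loop}
In the setting of Theorem~\ref{thm:negative}, there is $q_0\in(0,1)$, depending only on $(\alpha,\eps)$, with the following property. Fix a hub environment with finitely many loops, possibly none, and a number $q>0$. Suppose that its probability of leaving $o$ is at most $q_0-2q$. For each large $n$, a loop with entry probability $q$ can be added so that $T_\odot$ fails with probability tending to one as $n\to\infty$.
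\end{lemma}

\begin{IEEEproof}
The value of $q_0$ is fixed in Step~4. Choose the new states $\ell_1,\ldots,\ell_k$ arbitrarily, and let $X$ consist of these and of the previously reachable states. The symbols $B_j$ refer to the new loop. Call the singletons of $X$ and the three sets $B_j$ \emph{cells}.

\emph{Step 1: the data.} The cell-action pairs visited by each agent form a finite irreducible Markov chain. Its law does not depend on the choice of $B_j$ and $\mu_j$. Under its stationary law, the masses of $B_0,B_1,B_L$ are in the ratio $1:1:L^{-2}$. By the ergodic theorem, there is $w>0$, independent of that choice, such that with probability tending to one:
\begin{enumerate}[label=(E\arabic*)]
\item every cell-action pair accounts for at least $wn$ transitions;
\item for each $a$, at most a fraction $2q_0$ of the transitions from $(o,a)$ leave $o$.
\end{enumerate}

Let $w_j$ be the empirical frequency of $(B_j,1)$. Let $j\mapsto\Gamma_j$ be the affine least-squares fit, with weights $w_j$, to the values $0,1,0$ at the points $0,1,L$. Its weighted residual is a multiple of $(e_j)$. Explicitly,
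\begin{equation}\label{eq:residual}
w_j(\ind\{j=1\}-\Gamma_j)=-Le_j\Big/\sum_i\frac{e_i^2}{w_i}.
\end{equation}
With $S:=(L-1)^2+2L^2$, the limits of $\Gamma_0,\Gamma_1,\Gamma_L$ are $L(L-1)/S$, $1-L^2/S$ and $L^3/S$. So, with probability tending to one,
\begin{enumerate}[label=(E\arabic*),start=3]
\item $0\le\Gamma_0,\Gamma_1\le1$ and $L/4\le\Gamma_L\le L$.
\end{enumerate}

Fix $\eta\in(0,1)$ so that $(10\sqrt{2/\eps}+3)L\eta\le q_0\sqrt w$. Choose $B_j,\mu_j$ by Lemma~\ref{lem:sets} with $\lambda=\sigma_n/n$. Let $\hat m_j$ be the average of $\varphi(z_i)$ over the transitions from $(B_j,1)$. Given all cells and actions, the states visited in $B_j$ are independent with law $\mu_j$. On (E1), the conditional mean of $\norm{\hat m_j-m_j}^2$ is thus at most $1/(wn)=o(\lambda)$. Apply also Lemma~\ref{lem:explore} with parameters $(p,\eta,\delta)=(2,1/2,1/n)$, and recall that $\sigma_n/\log n\to\infty$. With probability tending to one,
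\begin{enumerate}[label=(E\arabic*),start=4]
\item $\norm{\sum_je_j\hat m_j}\le2\eta\sqrt\lambda$;
\item $[u]_2\le\sqrt{2/\eps}\,\norm u_\lambda$ for all $u\in\cH$.
\end{enumerate}
The rest of the proof is deterministic and assumes (E1)--(E5).

\emph{Step 2: reduction to cells.} For $Q\in\cH$, let $y(B,a)$ be the average of $c_i(Q)$ over the transitions from cell $B$ under action $a$. Regard $y$ also as a vector in $\Real^n$. Then $T_\odot(Q)=Ry$. Indeed, the transitions from a singleton under one action share the same $z_i$. Those from $(B_j,a)$ share the same loss and successor.

All non-hub pairs that lead to $o$ have the common value $\gamma:=\alpha\min_aQ(o,a)$. These include $(B,2)$ for every cell $B\ne\{o\}$, and every $(B_j,a)$ except $(B_1,1)$. Put $x:=y(B_1,1)$. Let $\bar y$ agree with $y$, except that
\[
\bar y(B_j,1):=\gamma+\Gamma_j(x-\gamma),
\]
and set $v(B):=\min_a\bar y(B,a)$. With $|y|_\infty$ the largest absolute entry of $y$, (E3) gives $|\bar y|_\infty\le3L|y|_\infty$.

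\emph{Step 3: regression returns $\bar y$.} Lemma~\ref{lem:sets}(ii) gives $f\in\cH$ such that $|f-\bar y|$ on all reachable pairs, and also $\sqrt\lambda\norm f$, are at most $3L\eta|y|_\infty$. By~\eqref{eq:residual}, $w_j(y-\bar y)(B_j,1)=re_j$ for a number $r$. Taking $j=L$ shows that $|r|\le2L|y|_\infty$. For every $u\in\cH$, \eqref{eq:normal} gives
\[
\langle Ry-f,u\rangle_\lambda=r\Bigl\langle\sum_je_j\hat m_j,\,u\Bigr\rangle+\langle\bar y-f,u\rangle_n-\lambda\langle f,u\rangle .
\]
By (E4), $\norm{Ry-f}_\lambda\le10L\eta|y|_\infty$.

By (E5), the differences between $\min_a(Ry)(s_i',a)$ and the value of $v$ at the cell of $s_i'$ have root mean square at most $(10\sqrt{2/\eps}+3)L\eta|y|_\infty$. By (E1) and the Cauchy--Schwarz inequality, their average over the transitions from any cell-action pair is at most $q_0|y|_\infty$ in absolute value. Along any VI sequence, therefore,
\begin{equation}\label{eq:cells}
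\bigl|\,y_{t+1}(B,a)-g(B,a)-\alpha\,(\hat Pv_t)(B,a)\,\bigr|\le q_0|y_t|_\infty,
\end{equation}
where $\hat P$ is the empirical transition matrix between cells.

\emph{Step 4: no bounded sequence.} Suppose that $Y:=\limsup_t|y_t|_\infty<\infty$, and put $\Delta:=q_0Y$. Constants in $O(\cdot)$ depend only on $(\alpha,\eps)$. By~\eqref{eq:cells} and (E2),
\[
\max_a|y_{t+1}(o,a)|\le\alpha\max_a|y_t(o,a)|+(6L+1)q_0|y_t|_\infty .
\]
So the hub entries, and then also $\gamma_t$, are $O(\Delta)+o(1)$ in absolute value. Since $v_t(\ell_1)\le\gamma_t$, \eqref{eq:cells} at $(B_1,1)$ gives
\begin{equation}\label{eq:upper}
\limsup_tx_t\le-1+O(\Delta).
\end{equation}

Next, $v_t(B_L)\le\gamma_t+\Gamma_L(x_t-\gamma_t)$ and $v_t(\ell_i)\le y_t(\ell_i,1)$. Applying~\eqref{eq:cells} successively at $\ell_k,\ldots,\ell_1,B_1$ yields
\[
x_{t+k+1}\le-1+\alpha^{k+1}\Gamma_Lx_t+O(\Delta)+o(1).
\]
By~\eqref{eq:kL} and (E3), $\alpha^{k+1}\Gamma_L\ge2$. Taking lower limits and rearranging gives $\liminf_tx_t\ge-O(\Delta)$. Together with~\eqref{eq:upper},
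\begin{equation}\label{eq:clash}
1\le O(\Delta)\qquad\text{and}\qquad\limsup_t|x_t|=O(\Delta).
\end{equation}

It follows that $\limsup_t|v_t(B_j)|=O(\Delta)$ for the three new sets. On singleton cells, $v_t=\min_ay_t$. From any singleton other than $o$, every path reaches $o$ or the new $B_L$ within $k+2$ steps. By~\eqref{eq:cells} and induction on the length of the longest such path, all entries of $y_t$ are $O(1+\Delta)+o(1)$ in absolute value. By~\eqref{eq:clash}, this is $O(\Delta)+o(1)$.

Thus $Y\le C_1q_0Y$ for a constant $C_1=C_1(\alpha,\eps)\ge1$. Choose $q_0:=1/(2C_1)$. Then $Y=0$ and $\Delta=0$, contradicting~\eqref{eq:clash}. So $(y_t)$ is unbounded, and hence so is $(Q_t)$.
\end{IEEEproof}

Theorem~\ref{thm:negative}(i) is Lemma~\ref{lem:loop} with no previous loops.

For part~(ii), start with the hub alone and $n_0:=1$. At stage $r\ge1$, apply the lemma with $q_r:=2^{-r-1}\min\{q_0,1/n_{r-1}\}$. This gives $n_r>n_{r-1}$ and an environment with $r$ loops in which $T_\odot$ fails at sample size $n_r$ with probability at least $1-2^{-r}$. Since $\sum_r2q_r\le q_0$, every stage is admissible, and the environment with all loops is well defined.

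Couple this final environment with the $r$th one until a loop of index larger than $r$ is entered. Within $n_r$ transitions, this happens with probability at most $n_r\sum_{i>r}2q_i\le2^{-r}$. So, in the final environment, $T_\odot$ fails at $n_r$ with probability at least $1-2^{1-r}$. The Borel--Cantelli lemma proves~(ii).

Theorem~\ref{thm:main}(i) is Theorem~\ref{thm:positive}(iii) with $p=2$. The necessity of $d\le2$ in Theorem~\ref{thm:main}(ii) is Theorem~\ref{thm:negative}(ii). For sufficiency, choose an even $p$ with $\alpha^p<\eps$, take $\nu=1/(800p)$ and $\sigma_n=n^{1-1/p}$, and combine Theorems~\ref{thm:plane} and~\ref{thm:positive}(iii). \hfill$\blacksquare$

\subsection{Proofs of Proposition~\ref{prop:smooth} and Corollary~\ref{cor:network}}

For the proposition, let $X:=\{o,\ell_1,\ldots,\ell_k\}$. Take a system biorthogonal to the given vectors. Let $u_z$ be dual to $\varphi(z)$, and let $f_0$ be dual to $\partial_\theta\varphi(s_*,1)$. Put $h:=(1+4\norm{f_0}/\eta)\sqrt\lambda$ and $B_j:=\{s_*+jh\theta\}$.

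Differentiability gives conclusion~(i) of Lemma~\ref{lem:sets}. It also gives $f_0(s_*+jh\theta,a)/h\to j\ind\{a=1\}$, so the same formula for $f$ proves conclusion~(ii). In the proof of Lemma~\ref{lem:loop}, all cells are now singletons. Hence $\hat m_j=m_j$, and (E5) follows from (E1) with $1/\sqrt w$ in place of $\sqrt{2/\eps}$; decrease $\eta$ accordingly. These were the only uses of a lower bound on $\sigma_n$. \hfill$\blacksquare$

For the corollary, two facts are taken from~\cite[Theorem~5(iii) and Lemma~7]{as}. First, the nodal covariance estimates converge to the network-wide covariance. Hence the nodal B-Maps differ by $o(1)(1+\norm Q)$ from fixed Lipschitz mappings whose sum is $T_\odot$. Second, the inner loop is linear in its inputs and returns the sum of the nodal values at each node with error $O(M\varrho^M)$. By linearity, the error is at most a constant times $M\varrho^M$ times the norm of the inputs.

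Use the norm in which $T_\odot$ has modulus $\beta<1$. Let $E_t$ be the largest distance of a nodal iterate from $Q_\odot$, let $D_t$ be the largest distance between two nodal iterates, and put $\zeta:=M\varrho^M$. For large $t$ and a constant $C_2$ independent of $M$,
\[
D_{t+1}\le C_2\zeta(1+E_t),\qquad E_{t+1}\le\beta E_t+C_2D_t+C_2\zeta(1+E_t).
\]
So $E_{t+1}\le(\beta+C_3\zeta)\max\{E_t,E_{t-1}\}+C_3\zeta$, with $C_3:=C_2^2+C_2$. Once $C_3\zeta\le(1-\beta)/2$, this gives $\limsup_tE_t\le2C_3\zeta/(1-\beta)$.

It remains to verify the hypothesis for RFFs of $\kappa_\nu$. The proof of Theorem~\ref{thm:positive} gives $\alpha[Ry]_p\le\beta|y|_p$ for all $y$. The best constant in this inequality depends continuously on finitely many kernel values, and their RFF approximations converge almost surely. With enough features, the inequality therefore holds with some $\beta'<1$. By~\eqref{eq:normal} and~\eqref{eq:c}, the resulting B-Map is a contraction for the norm $[f]_p+\tau\norm f$ with a sufficiently small $\tau>0$. \hfill$\blacksquare$

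\end{document}
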